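# On the Spectra That a Power-Law Partial Correlation Network Can Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the eigenvalues of a concentration matrix can be when its partial correlations vanish off a given network and every variable has unit conditional variance. The network is a Chung–Lu power-law graph with exponent $\beta\in(2,3)$ and maximum weight $n^\alpha$, $0<\alpha<1/2$. The partial correlations may be chosen after the graph is seen. The answer is governed by the second-order average degree $\Delta\asymp n^{\alpha(3-\beta)}$. With high probability, for every such matrix, the squared excesses of the eigenvalues over a polylogarithmic threshold sum to at most $(1+\epsilon)\Delta/4$. The constant is sharp: any list of numbers between $\log n$ and a small multiple of $\sqrt\Delta$ whose squares sum to at most $(1-\epsilon)\Delta/4$ is exactly the top of the spectrum of such a matrix. Hence the largest attainable $k$-th eigenvalue is asymptotic to $\frac12\sqrt{\Delta/k}$ when $k\to\infty$ and $k$ is polynomially smaller than $\Delta$. In arbitrary units, the eigenvalues of rank between $\Delta$ and $n/\log^4 n$ match the ordered diagonal entries up to polylogarithmic factors in value and rank.

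**Keywords:** Partial Correlation Networks, Random Graphs, Power-Law, Lovász Theta Function

**JEL:** C39, C55

## 1 Introduction

Networks estimated from large economic and financial panels tend to have hubs, and it would be convenient to read this feature off a spectrum. Barigozzi, Brownlees, and Lugosi (2017) give a model in which this can be done. Their concentration matrix is an affine function of the Laplacian of a power-law random graph, and they prove that its largest eigenvalues track the largest degrees. They interpret the divergence of these eigenvalues as collinearity, and use them to estimate the exponent of the network.

That model specifies two things at once. The graph says which partial correlations vanish, and the degrees on the diagonal say that hubs have small conditional variances. The second statement depends on the units of measurement. If each variable is rescaled to unit conditional variance, the network is unchanged but all eigenvalues fall below two. This paper asks how much collinearity the network itself can support, once units are removed and the partial correlations on its edges are left free.

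We find that the network imposes a single budget on the large eigenvalues. Let $\Delta$ be the sum of the squared vertex weights divided by the sum of the weights. For exponent $\beta\in(2,3)$ and maximum weight $n^\alpha$ with $\alpha<1/2$, the parts of the eigenvalues above a polylogarithmic threshold have total square at most about $\Delta/4$. This budget can be divided in any way, provided each eigenvalue is at least $\log n$ and none takes more than a small share. In particular, the shape of the top of the standardized spectrum need not resemble the degree distribution.

The closest earlier work concerns the Lovász theta function, because the largest attainable *first* eigenvalue is the theta number of the complement of the network (Lovász, 1979). Its order for Erdős–Rényi graphs was found by Juhász (1982) and Coja-Oghlan (2005). For large bounded degree $d$, Banks, Kleinberg, and Moore (2019) obtain the leading term $\sqrt d/2$ for random regular graphs. Banks and Trevisan (2019) obtain it for the closely related vector chromatic number of Erdős–Rényi graphs, and Potechin and Xu (2026) give sharp bounds in the dense case. At the other end of the spectrum, Alon, Balla, Gishboliner, Mond, and Mousset (2020) determine the order of the smallest attainable rank.

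Each of these results concerns one number attached to a homogeneous graph. We are not aware of earlier sharp results on the $k$-th eigenvalue, or on the joint range of the large eigenvalues, for any random graph model. Our test vectors adapt the walk construction of Srivastava and Trevisan (2018) and Banks and Trevisan (2019), which relies on large girth. Here the hubs lie on many short cycles, and the weights of the walk depend on the graph in an arbitrary way. Most of the proof deals with these two obstacles.

Section 2 states and proves the main results. Section 3 discusses what they imply for power-laws in eigenvalues, and Section 4 concludes. Auxiliary results are in the Appendix.

## 2 Framework

### 2.1 Standardized Concentration Matrices

Let $Y=(Y_1,\dots,Y_n)$ be a Gaussian vector with concentration matrix $\Omega$. The variance of $Y_i$ given the other variables is $1/\Omega_{ii}$. Rescaling these conditional variances to one turns $\Omega$ into the matrix
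$$K_{ij}=\Omega_{ij}\big/\sqrt{\Omega_{ii}\Omega_{jj}},$$
whose off-diagonal entries are minus the partial correlations.

Write $\lambda_1^K\ge\dots\ge\lambda_n^K$ for its eigenvalues. They measure collinearity without reference to units. Indeed, $\lambda_k^K\ge\lambda$ holds exactly when there is a $k$-dimensional space of portfolios $x$ with
$$\operatorname{Var}\Big(\sum_i x_iY_i\Big)\le\frac1\lambda\sum_i x_i^2\operatorname{Var}(Y_i\mid Y_j,\ j\ne i).$$

**Definition 1.** (ADMISSIBLE MATRICES) *For a simple graph $\mathcal N$ on $\{1,\dots,n\}$, let $\mathcal K$ be the set of positive semidefinite matrices $K$ with unit diagonal such that $K_{ij}=0$ whenever $i\neq j$ are not adjacent. Put $\Lambda_k=\max_{K\in\mathcal K}\lambda_k^K$.*

The positive definite matrices whose partial correlation network is exactly $\mathcal N$ are dense in $\mathcal K$. Allowing singular matrices and zeros on edges therefore does not affect the supremum.

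If all partial correlations are nonnegative, as in the Laplacian model, then $I-K$ is a nonnegative matrix whose largest eigenvalue is below one. The Perron–Frobenius theorem then gives $\lambda_1^K<2$, whatever the network.

### 2.2 Attainable Spectra on Power-Law Random Graphs

We use the same random graph as Barigozzi *et al.* (2017).

**Definition 2.** (POWER-LAW RANDOM GRAPH) *Fix $\beta\in(2,3)$, $\alpha\in(0,1/2)$ and $\overline w>0$. Let $c=\overline w(\beta-2)/(\beta-1)$, $i_0=c^{\beta-1}n^{1-\alpha(\beta-1)}$, and*
$$w_i=n^\alpha\Big(1+\frac{i-1}{i_0}\Big)^{-1/(\beta-1)},\qquad v_i=\frac{w_i}{(\sum_l w_l)^{1/2}}.$$
*In $\mathcal N$, distinct vertices $i,j$ are joined independently with probability $p_{ij}=v_iv_j$.*

We write $A$ for the adjacency matrix and set $p_{ii}=0$. The second-order average degree (Chung, Lu, and Vu, 2003) is $\Delta=\sum_i w_i^2/\sum_i w_i=\sum_i v_i^2$. Comparing sums with integrals gives $\sum_i w_i\sim n\overline w$ and
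$$\Delta\sim\frac{\beta-1}{3-\beta}\,i_0v_1^2\asymp n^{\alpha(3-\beta)},\qquad \sum_{i:\,v_i<\zeta v_1}v_i^2\le C\zeta^{3-\beta}\Delta\quad(0<\zeta\le1).\tag{1}$$
Also $p_{\max}=\max p_{ij}=O(n^{2\alpha-1})$ and $v_n\asymp n^{-1/2}$. Throughout, $L=\log n$, and "with high probability" means with probability tending to one.

**Theorem 1.** *Let $\mathcal N$ be as in Definition 2. For every $\epsilon>0$ there is a constant $B$ such that, with high probability, every $K\in\mathcal K$ satisfies*
$$\sum_{k=1}^n\big(\lambda_k^K-L^B\big)_+^2\le(1+\epsilon)\frac\Delta4 .$$

**Theorem 2.** *Let $\mathcal N$ be as in Definition 2. For every $\epsilon\in(0,1)$ there is $\delta>0$ such that the following holds with high probability. For every $k$ and all numbers*
$$\sqrt{\delta\Delta}\ge\mu_1\ge\dots\ge\mu_k\ge L\qquad\text{with}\qquad\sum_{j=1}^k\mu_j^2\le(1-\epsilon)\frac\Delta4,$$
*there is $K\in\mathcal K$ with $\lambda_j^K=\mu_j$ for $j\le k$ and all other eigenvalues in $[\delta,2]$.*

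**Corollary 1.** *For the same graph, if $k\to\infty$ and $k\le\Delta^{1-\xi}$ for a fixed $\xi>0$, then*
$$\frac{\Lambda_k}{\sqrt{\Delta/k}}\to\frac12\quad\text{in probability.}$$
*For fixed $k$, $\Lambda_k$ is of order $\sqrt\Delta$ with high probability.*

The corollary follows by keeping the first $k$ terms in Theorem 1 and taking equal $\mu_j$ in Theorem 2.

Two comments are in order. First, the network can support diverging collinearity, but its largest possible order is $n^{\alpha(3-\beta)/2}$. This is much less than the order $n^\alpha$ of the top eigenvalue in the unstandardized Laplacian model. Second, Theorem 1 holds for all $K$ at once, so it covers partial correlations tailored to the realized graph.

We outline the proof of Theorem 1 before giving it. It suffices to bound $\operatorname{tr}(KP)$ for every positive semidefinite $P$. For this we build a positive semidefinite matrix $Z$ that has small trace and is close to $-P$ on the edges, and use $\operatorname{tr}(KZ)\ge0$. The matrix $Z$ is a sum over pairs of self-avoiding paths with weights derived from $P$.

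On a tree this computation would be routine, so the task is to show that cycles contribute little, uniformly in $P$. We split the weights into scales. In each cycle, the randomness of the edges at the finest scale pays for a union bound over all the weights.

### 2.3 Proof of Theorem 1

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$, and $X\circ Y$ for the entrywise product. The principal submatrix of $X$ on $S$ is $X_S$, and the $i$-th row of $P$ is $P_i$. Put
$$\nu=10/(3-\beta),\qquad \kappa=2\nu+10 .$$
A family of positive numbers is *balanced* if its largest member is at most $L^\kappa$ times its smallest.

**Lemma 1.** *For every $\epsilon>0$ there is $B_1$ such that the following holds with high probability. Let $S$ be a set of vertices with $(v_i)_{i\in S}$ balanced. Let $P$ be a positive semidefinite matrix indexed by $S$, and let $(r_i)_{i\in S}$ be balanced with $r_i\ge\|P_i\|$. Then every $K\in\mathcal K$ satisfies*
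$$\langle K_S,P\rangle\le\frac{1+\epsilon}2\sum_{i\in S}v_ir_i+L^{B_1}|S|\max_iP_{ii}.$$

**Deduction of the theorem.** Let $P\ne0$ be an $n\times n$ positive semidefinite matrix. Put $V=\{i:v_i\ge L^{-\nu}v_1\}$, $N=|V|$, and
$$S_0=\big\{i\in V:\ P_{ii}\le L^\kappa\operatorname{tr}(P)/N,\ \ \|P_i\|^2\le L^\kappa\|P\|_F^2/N\big\}.$$
By Markov's inequality $|V\setminus S_0|\le2NL^{-\kappa}$. Each $i\in V$ has $v_i^2\le L^{2\nu}\Delta/N$. Together with (1), this gives
$$\sum_{i\notin S_0}v_i^2\le CL^{-10}\Delta.\tag{2}$$

On $S_0$ take $r_i^2=\|P_i\|^2+\|P\|_F^2/(NL)$. This family is balanced, and $\sum_{S_0}r_i^2\le(1+1/L)\|P\|_F^2$.

Off $S_0$ take $r_i^2=\|P_i\|^2+\|P\|_F^2/n$, so that $\sum_{i\notin S_0}r_i^2\le2\|P\|_F^2$. Split these vertices into classes $S_1,\dots,S_g$, with $g=O(L^3)$, within which each of $v_i$, $r_i$ and $P_{ii}+\operatorname{tr}(P)/n$ varies by a factor of at most two. Then $|S_j|\max_{S_j}P_{ii}$ is at most $4\operatorname{tr}P$ for $j\ge1$, and at most $L^\kappa\operatorname{tr}P$ for $j=0$.

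Let $\pi_0=1-1/L$ and $\pi_j=1/(gL)$ for $j\ge1$. Since $K\succeq0$ and $\sum_j\pi_j\le1$, the Cauchy–Schwarz inequality gives $K\preceq\bigoplus_j\pi_j^{-1}K_{S_j}$. Apply Lemma 1 to each class, and then Cauchy–Schwarz and (2). For a constant $B$ we obtain
$$\langle K,P\rangle\le\frac{1+\epsilon}2\Big(1+O(L^{-1})+O(L^4\cdot L^{-5})\Big)\sqrt\Delta\,\|P\|_F+L^B\operatorname{tr}P .$$
For $P=(K-L^BI)_+$ we have $\langle K,P\rangle-L^B\operatorname{tr}P=\|P\|_F^2$. Hence $\|P\|_F\le(1+\epsilon+o(1))\sqrt\Delta/2$, which is the theorem after renaming $\epsilon$.

**Set-up for Lemma 1.** Fix $\gamma\in(0,1)$, put $\theta=1/(1+\gamma)$, and fix an integer $q\ge1$, chosen so that
$$\theta(1-\theta^q)(1+\epsilon)>1.\tag{3}$$
Let $\eta=L^{-B_0}$, with $B_0$ to be chosen last. Constants $C$ and exponents $O(1)$ are uniform over the sets and matrices considered, and **do not depend on $B_0$**. We take $n$ large enough that $\eta^2\ge\max(p_{\max},1/n)$.

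Fix $S$ and let $m=|S|$. All matrices are now indexed by $S$. The probabilistic statements below fail with probability $O(n^{-3m})$, so with high probability they hold for all the sets $S$ at once.

Propositions 1 and 2 give $\|K_S\|_F^2\le m+2p_{\max}\|K_S\|_F^2+CmL^3$. Thus, whether or not $S$ is balanced,
$$\|K_S\|_F^2\le CmL^3\qquad\text{for all }K\in\mathcal K.\tag{4}$$

By homogeneity we may assume $\max_iP_{ii}=1$. Replace $r_i$ by
$$\Big\lceil\min(r_i,n)+\frac1{\eta\min_{j\in S}v_j}\Big\rceil .$$
This increases $\sum_iv_ir_i$ by at most $2mL^\kappa/\eta$, which the last term of Lemma 1 absorbs. So we may assume that the $r_i$ are integers satisfying
$$\|P_i\|\le r_i\le n^2,\qquad r_iv_j\ge1/\eta,\qquad r_i\le2L^\kappa r_j\qquad(i,j\in S).\tag{5}$$

Define $y_i=v_ir_i/2$, $R_{ii}=0$, and
$$R_{ij}=\frac{2\sqrt{r_ir_j}}{r_i+r_j}\cdot\frac{P_{ij}}{r_i\sqrt{p_{ij}}}\qquad(i\ne j).$$
The first factor is at most one, so
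$$|R_{ij}|\le\eta|P_{ij}|\le\eta,\qquad\sum_jp_{ij}R_{ij}^2\le1,\qquad\sum_ip_{ij}R_{ij}^2\le4L^{2\kappa}.\tag{6}$$
Direct substitution gives
$$\sqrt{y_iy_j}\,(R_{ij}+R_{ji})=P_{ij}\qquad(i\ne j).\tag{7}$$

Let $\mathcal R$ consist of all such matrices $R$, as $(P,r)$ varies, with any set of rows replaced by zeros. This class is deterministic. There are at most $(2n^2)^m$ choices of $r$ and of the set of rows. For each choice, the map $P\mapsto R$ multiplies every entry by a number in $[0,\eta]$. Writing $N(\mathcal R,t)$ for the covering number in the entrywise maximum norm, Proposition 1 gives
$$\log N(\mathcal R,t)\le CmL^2\eta^2/t^2\qquad(n^{-2}\le t\le\eta).\tag{8}$$

Call $X$ *bounded* if $\|X\|\le L^{O(1)}$, and *negligible* if $\|X\|_F\le L^{O(1)}\eta\sqrt m$. Write $X\approx Y$ if $X-Y$ is negligible. The product of a negligible matrix and a bounded one is negligible. Let $\Pi_U$ denote the coordinate projection onto $U\subseteq S$.

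**Definition 3.** (TREE-LIKE MATRIX) *A bounded matrix $Q$ is tree-like if:*

*(a) $Q\approx Q^\circ$ for some $Q^\circ$ supported on the edges with entries at most $\eta$ in absolute value;*

*(b) for $2\le\ell\le2q$, all pairwise disjoint $V_0,\dots,V_\ell\subseteq S$, and all $X_1,\dots,X_\ell\in\{Q,Q^\top\}$,*
$$A\circ\big(\Pi_{V_0}X_1\Pi_{V_1}\cdots X_\ell\Pi_{V_\ell}\big)\approx0 .$$

This property survives a change of sign and the addition of a bounded negligible matrix. It also survives multiplication on either side by a diagonal matrix with entries in $[0,1]$, since such matrices are averages of coordinate projections.

**Lemma 2.** *With probability $1-O(n^{-3m})$, for every $R\in\mathcal R$ there is a tree-like $Q\approx-\theta\,R\circ A$ that has zero diagonal and satisfies $\sum_jQ_{ij}^2\le\theta$ for every $i$.*

*Proof. Step 1: scales.* Let $\tau_s=2^{-s}\eta$ and $x_s=4^smL^2$, so that
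$$\tau_s\sqrt{x_s}=L\eta\sqrt m.\tag{9}$$
Let $J=O(L)$ be the first index with $\tau_J\le1/n$. For $1\le s\le J$, fix a $(\tau_s/2)$-net as in (8). Given $R$, take a nearest net point, by a fixed rule, and move each of its entries toward zero by $\tau_s/2$, stopping at zero. The result $R^{(s)}$ satisfies $|R^{(s)}_{ij}|\le|R_{ij}|$ and $|R^{(s)}_{ij}-R_{ij}|\le\tau_s$. Put $R^{(0)}=0$.

Let $\mathcal F_s$ contain all increments $R^{(s)}-R^{(s-1)}$ that arise, their transposes, and the restrictions of these matrices to rectangles. This family is deterministic, and $\log|\mathcal F_s|\le Cx_s$. Each $\Gamma\in\mathcal F_s$ has entries at most $3\tau_s$ in absolute value. By (6), the row and column sums of $p_{ij}\Gamma_{ij}^2$ are at most $16L^{2\kappa}$.

*Step 2: truncation.* Put $W(\Gamma)=\Gamma\circ(A-p)$ and $H=L^{\kappa+1}$. Let $\widehat W(\Gamma)$ be the point of the ball $\{\|X\|\le H\}$ nearest to $W(\Gamma)$ in Frobenius norm.

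Apply Proposition 5 to the symmetric dilations of the upper and lower triangular parts of $W(\Gamma)$. It shows that $\|W(\Gamma)\|\le H$ with probability at least $1/2$. Thus $\|W(\Gamma)-\widehat W(\Gamma)\|_F$ has median zero. It is a convex, $5\tau_s$-Lipschitz function of the edge indicators. Proposition 4, a union bound and (9) give
$$W(\Gamma)\approx\widehat W(\Gamma)\qquad\text{for all }s\le J,\ \Gamma\in\mathcal F_s.\tag{10}$$

Define the bounded matrix
$$Q_0=\sum_{s=1}^J\widehat W\big(R^{(s)}-R^{(s-1)}\big).$$
We have $\|R-R^{(J)}\|_F\le m/n$ and $\|R\circ p\|_F^2\le p_{\max}m$. Hence $Q_0\approx R\circ A$, which gives (a).

*Step 3: cycles.* By (10), $\Pi_U\widehat W(\Gamma)\Pi_{U'}\approx\widehat W(\Pi_U\Gamma\Pi_{U'})$, and likewise for transposes. So, up to a negligible error, each product in (b) formed from $Q_0$ is a sum of at most $J^\ell$ matrices
$$Y=\widehat W(\Gamma_1)\cdots\widehat W(\Gamma_\ell),$$
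where $\Gamma_j\in\mathcal F_{s_j}$ is supported on $V_{j-1}\times V_j$.

Let $s=\max_js_j$. For a given $s$ there are at most $e^{Cx_s}$ choices of the sets $V_j$ and matrices $\Gamma_j$. Fix one deterministic choice. It suffices to show that, on the event (10), $A\circ Y\approx0$ outside an event of probability $e^{-C'x_s}$, where $C'$ is as large a constant as we wish.

Restriction to $V_{j-1}\times V_j$ increases neither the operator norm nor the distance to $W(\Gamma_j)$. Thus $\widehat W(\Gamma_j)$ is supported on this rectangle, and it depends only on the edges between $V_{j-1}$ and $V_j$. The factors of $Y$ are therefore independent. Since $\ell\ge2$, they are also independent of the edges between $V_0$ and $V_\ell$.

Choose $j$ with $s_j=s$, and write $Y=G_1\widehat W(\Gamma_j)G_2$. By (10), $Y\approx Y^\circ:=G_1W(\Gamma_j)G_2$. Condition on $G_1$ and $G_2$. Each entry of $Y^\circ$ is a linear combination of independent centered edge indicators, with squared coefficients summing to at most $9\tau_s^2H^{4q}$.

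Put $z=\tau_sH^{2q}L$. By Hoeffding's inequality, with probability at least $1/2$ all entries of $Y^\circ$ lie in $[-z,z]$. The Frobenius distance from $Y^\circ$ to the set of matrices with entries in $[-z,z]$ thus has median zero. This distance is convex and $3\tau_sH^{2q}$-Lipschitz in the edges between $V_{j-1}$ and $V_j$. By Proposition 4 and (9), it is at most $CH^{2q}L\eta\sqrt m$ with the required probability.

Consequently $Y\approx\overline Y$, where $\overline Y$ is $Y$ with its entries clipped to $[-z,z]$. The matrix $\overline Y$ is supported on $V_0\times V_\ell$ and is independent of the edges there. Proposition 3 gives, with the required probability,
$$\|A\circ\overline Y\|_F^2\le2p_{\max}\|Y\|_F^2+Cz^2x_s\le L^{O(1)}\eta^2m .$$
So $Q_0$ is tree-like.

*Step 4: rows.* Apply Proposition 2 to the member of $\mathcal R$ that keeps only the rows of $R$ with $\sum_jA_{ij}R_{ij}^2>1+\gamma$. By (6),
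$$\sum_i\Big(\sum_jA_{ij}R_{ij}^2-(1+\gamma)\Big)_+\le CmL^3\eta^2 .$$
For $a,b\ge0$ we have $(a-b)_+^2\le(a^2-b^2)_+$. Hence $R\circ A$, and therefore $Q_0$, is at negligible distance from the set of matrices whose rows have norm at most $\sqrt{1+\gamma}$.

Projecting $Q_0$ onto this set multiplies it on the left by a diagonal matrix with entries in $[0,1]$. Next remove the diagonal, which is bounded and negligible, and multiply by $-\theta$. The result is the required $Q$. □

The next lemma is deterministic. Its proof isolates distinct vertices by random coloring, as in Alon, Yuster, and Zwick (1995).

**Lemma 3.** *Let $Q$ be tree-like, with zero diagonal and $\sum_jQ_{ij}^2\le\theta$ for every $i$. Let $M\succeq0$ satisfy $M_{ij}=0$ for nonadjacent $i\neq j$. Then*
$$-2(1-\theta^q)\langle M,Q\rangle\le\operatorname{tr}M+L^{O(1)}\eta\sqrt m\,\|M\|_F .$$

*Proof.* Replacing by zeros each column $j$ with $\sum_iM_{ij}Q_{ij}>0$ preserves the hypotheses and can only increase the left side. So we assume
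$$\sum_iM_{ij}Q_{ij}\le0\qquad\text{for all }j.\tag{11}$$

Fix $0\le a,b\le q$ and a diagonal matrix $D$ with entries in $[0,1]$. Put $X_s=Q$ for $s\le a$ and $X_s=Q^\top$ for $s>a$. A *walk* is any sequence $u=(u_0,\dots,u_{a+b})$ in $S$, and its weight is
$$D_{u_au_a}\prod_{s=1}^{a+b}X_s(u_{s-1},u_s).$$
The *matrix* of a set of walks has as its $(i,j)$ entry the total weight of its members from $i$ to $j$. The *pattern* of a walk records which of its terms are equal. There are $O(1)$ patterns.

For a uniformly random subset $U$ of $S$ we have
$$\mathbb 1\{x=x'\}=4\,\mathbb E\big[\mathbb 1\{x\in U\}\mathbb 1\{x'\in U\}\big]-1 .$$
It follows that the indicator of a pattern, multiplied by $D_{u_au_a}$, is a linear combination of products $\prod_s\mathbb 1\{u_s\in U_s\}$, with absolute coefficients summing to $O(1)$.

If the pattern makes $h$ specified terms distinct, their sets $U_s$ may be taken disjoint. To see this, multiply by the indicator that these terms are distinct. That indicator equals $h^h$ times the probability that a uniform $h$-coloring of $S$ gives them the colors $1,\dots,h$ in order.

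We claim that two kinds of pattern have negligible matrices.

*(i) Patterns with $u_s=u_t$, where $t-s\ge3$ and $u_s,\dots,u_{t-1}$ are distinct.* Expand as above, keeping the factor $\mathbb 1\{u_s=u_t\}$. Each term has the form $G_1\operatorname{diag}(YX_t)G_2$, where $G_1,G_2$ are bounded and $Y$ is a product as in Definition 3(b). By Definition 3(a), $X_t\approx A\circ X_t$. Therefore
$$\operatorname{diag}(YX_t)\approx\operatorname{diag}\big(Y(A\circ X_t)\big)=\operatorname{diag}\big((A\circ Y)X_t\big)\approx0 .$$

*(ii) Patterns with $u_{a-1}=u_{a+1}$ and $u_a=u_t$ for some $t\ne a$.* If $t=a\pm1$, the weights vanish. By transposition we may assume $t>a+1$. Expand, keeping the indicators of both equalities. Each term has the form $G_1(Q\circ Q\circ Y)G_2$, where $G_1,G_2,Y$ are bounded and $Y$ accounts for the part of the walk from position $a+1$ to position $t$. The entries of $Y$ are at most $\|Y\|$ in absolute value. Also $Q\circ Q\approx0$, because $Q_{ij}^2\le\eta|Q_{ij}|+|Q_{ij}-Q_{ij}^\circ|$. This proves the claim.

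Let $T_{a,b}(D)$ be the matrix of the walks in which $u_0,\dots,u_a$ are distinct and $u_a,\dots,u_{a+b}$ are distinct. Let $N_{a,b}(D)$ be the matrix of the walks with all terms distinct. The two agree if $a=0$ or $b=0$. Define the diagonal matrix $\Phi(D)$ by $\Phi(D)_{ii}=\sum_jQ_{ij}^2D_{jj}$.

For $a,b\ge1$, divide the walks counted by $T_{a,b}(D)$ into three groups.

- Those with all terms distinct give $N_{a,b}(D)$.
- Those with $u_{a-1}=u_{a+1}$ give exactly $T_{a-1,b-1}(\Phi(D))$ once we drop the requirement that $u_a$ differ from the other terms. The walks added in this way are of kind (ii).
- Each remaining walk has $u_s=u_t$ for some $s<a<t$. Taking $t-s$ minimal shows that it is of kind (i).

Iterating, we get
$$T_{a,b}(D)\approx\sum_{h=0}^{\min(a,b)}N_{a-h,\,b-h}\big(\Phi^h(D)\big).\tag{12}$$
We have $N_{0,0}(D)=D$, $N_{1,0}(D)=QD$ and $N_{0,1}(D)=DQ^\top$. For $a+b\ge2$, the matrix $N_{a,b}(D)$ has zero diagonal, and $A\circ N_{a,b}(D)\approx0$ by coloring and Definition 3(b). Its inner product with $M$ is thus within the error allowed in the lemma.

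Take $E=I-\Phi(I)\succeq0$, and put $F_a=T_{a,0}(I)$ and $F=\sum_{a\le q}F_a$. Since $T_{a,b}(E)=F_aEF_b^\top$,
$$Z=\sum_{a,b\le q}T_{a,b}(E)=FEF^\top\succeq0 .$$
Insert (12) and use $\sum_{h<j}\Phi^h(E)=I-\Phi^j(I)$. This gives
$$0\le\langle M,Z\rangle\le\big\langle M,I-\Phi^{q+1}(I)\big\rangle+2\big\langle M,Q(I-\Phi^q(I))\big\rangle+L^{O(1)}\eta\sqrt m\,\|M\|_F .$$
The first term on the right is at most $\operatorname{tr}M$. The diagonal entries of $\Phi^q(I)$ lie in $[0,\theta^q]$, so by (11) the second term is at most $2(1-\theta^q)\langle M,Q\rangle$. □

**Proof of Lemma 1.** Take $Q$ from Lemma 2, and let $M_{ij}=\sqrt{y_iy_j}\,K_{ij}$. By (7),
$$2\langle M,R\circ A\rangle=\langle K_S,P\rangle-\operatorname{tr}P .$$
The $y_i$ differ by factors of at most $2L^{2\kappa}$, so (4) gives $\sqrt m\,\|M\|_F\le L^{O(1)}\sum_iy_i$. Since $Q\approx-\theta R\circ A$, Lemma 3 yields
$$\theta(1-\theta^q)\big(\langle K_S,P\rangle-\operatorname{tr}P\big)\le\big(1+L^{O(1)}\eta\big)\,\frac12\sum_{i\in S}v_ir_i .$$
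The exponent does not depend on $B_0$, so we can choose $B_0$ with $L^{O(1)}\eta\to0$. Now (3) and $\operatorname{tr}P\le m$ give Lemma 1, and with it Theorem 1. □

### 2.4 Proof of Theorem 2

Choose $\gamma\in(0,1)$ with $(1+\gamma)^7(1-\epsilon)\le1-\epsilon/2$. Starting from vertex 1, cut off consecutive intervals $S_1,\dots,S_k$. Each is the shortest for which
$$\Delta_j:=\sum_{i\in S_j}v_i^2\ge4(1+\gamma)^6\mu_j^2 .$$
The overshoot is at most $v_1^2=o(1)$, so $\Delta_j\le4(1+\gamma)^7\mu_j^2$. The total used is at most $(1-\epsilon/2)\Delta$. Hence the construction can be completed, and by (1) it uses only vertices with $v_i\ge\zeta v_1$, for a constant $\zeta>0$ depending on $\epsilon$.

It follows that
$$|S_j|\,\zeta^2v_1^2\le\Delta_j\le C\delta\, i_0v_1^2 .$$
For small $\delta\le\gamma/2$ we therefore have $|S_j|\le\gamma i_0$. The weights within $S_j$ then differ by a factor of at most $1+\gamma$, and the expected degrees inside $S_j$ are at most $(1+\gamma)\Delta_j$.

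With high probability, the bound of Proposition 5 holds for the centered adjacency matrices of all of the at most $n^2$ intervals. Since $\Delta_j\ge4L^2$, on this event
$$\big\|A_{S_j}-(vv^\top)_{S_j}\big\|\le2(1+\gamma)^2\sqrt{\Delta_j}.$$
By Weyl's inequality, the top eigenvalue of $A_{S_j}$ is $\chi_j=(1+O(1/L))\Delta_j$. Its other eigenvalues are at most $2(1+\gamma)^2\sqrt{\Delta_j}$ in absolute value.

Let $K$ be block diagonal, with blocks
$$I+\frac{\mu_j-1}{\chi_j}A_{S_j},\qquad j=1,\dots,k,$$
and the identity on the unused vertices. The top eigenvalue of block $j$ is $\mu_j$. Its other eigenvalues differ from one by at most $(1+O(1/L))/(1+\gamma)$, so they lie in $[\gamma/2,2]$ for large $n$. Thus $K\in\mathcal K$ has the required spectrum. □

## 3 Implications for Power-Laws in Eigenvalues

Theorem 2 shows that the network does not determine the tail exponent of the standardized spectrum. Fix any $\beta'>1$ and take
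$$\mu_j=\Delta^{1/4}j^{-1/(\beta'-1)},\qquad 1\le j\le\Delta^{\min\{1/4,\,(\beta'-1)/8\}} .$$
These numbers satisfy its hypotheses for large $n$. So a network with exponent $\beta$ supports polynomially many top eigenvalues that follow an exact power-law with exponent $\beta'$.

We now restore the units. In the Laplacian model, the large eigenvalues of $\Omega$ follow its diagonal entries. A coarser form of this relation holds for every concentration matrix on the network.

**Theorem 3.** *Let $\mathcal N$ be as in Definition 2. There is a constant $B$ such that the following holds with high probability. Let $\Omega$ be any positive definite matrix with $\Omega_{ij}=0$ for nonadjacent $i\ne j$, and let $\omega_1\ge\dots\ge\omega_n$ be its ordered diagonal entries. Then, for all $\Delta\le k\le n/L^4$,*
$$\tfrac12\,\omega_{\lceil kL^4\rceil}\le\lambda_k^\Omega\le L^B\,\omega_{\lceil k/2\rceil}.$$

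*Proof.* Let $K$ be the standardized form of $\Omega$, and put $j=\lceil k/2\rceil$. The multiplicative Weyl inequality gives $\lambda_k^\Omega\le\lambda_{2j-1}^\Omega\le\omega_j\lambda_j^K$. By Theorem 1 with $\epsilon=1$,
$$\lambda_j^K\le L^B+\sqrt{\Delta/(2j)}\le L^B+1 .$$
Increasing $B$ gives the upper bound.

For the lower bound, let $S$ index the $m=\lceil kL^4\rceil$ largest diagonal entries. Suppose $K_S$ has $h$ eigenvalues above $1/2$. Their sum is at least $m/2$, so $m/2\le\sqrt h\,\|K_S\|_F$. By (4), $h\ge m/(4CL^3)\ge k$ for large $n$. Interlacing and the min–max principle now give $\lambda_k^\Omega\ge\omega_m\lambda_k^{K_S}\ge\omega_m/2$. □

In this range of ranks, a power-law in the eigenvalues is, up to logarithmic factors, a power-law in the inverse conditional variances. It reveals the exponent of the network when those variances are tied to the degrees, as they are in the model of Barigozzi *et al.* (2017).

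## 4 Conclusions

On a power-law network with $\beta\in(2,3)$ and maximum weight $n^\alpha$, $\alpha<1/2$, the large eigenvalues of a standardized concentration matrix share a budget. The sum of their squared excesses over a polylogarithmic threshold is asymptotically at most $\Delta/4$, and every sufficiently fine division of this budget into eigenvalues of size at least $\log n$ is asymptotically attained.

Two questions remain. For fixed $k$ we have found the order of $\Lambda_k$ but not its leading constant. We have also not determined the smallest threshold for which Theorem 1 holds.

## A Auxiliary Results

Nets are taken in the entrywise maximum norm, and their points need not belong to the class being covered. The first proposition is a standard consequence of dimension reduction. Alon and Klartag (2017) prove sharp versions.

**Proposition 1.** (COVERING GRAM MATRICES) *Let $m\le n$, and let $\mathcal P$ be the set of $m\times m$ positive semidefinite matrices with diagonal entries at most one. Then $\log N(\mathcal P,t)\le CmL^2/t^2$ for $n^{-2}\le t\le1$.*

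*Proof.* Each member of $\mathcal P$ is the Gram matrix of $m$ vectors in the unit ball. By the lemma of Johnson and Lindenstrauss (1984), there are vectors in dimension $d=\lceil CL/t^2\rceil$ with the same inner products up to $t/2$. They have norm at most two. Round them to a Euclidean $(t/10)$-net of the ball of radius two, of size at most $(41/t)^d$. This changes inner products by less than $t/2$ and leaves at most $(41/t)^{md}$ possible Gram matrices. □

**Proposition 2.** (UNIFORM EDGE SUMS) *Let $|S|=m$ and $n^{-1/2}\le\eta\le1$. Let $\mathcal R$ be a deterministic class of matrices indexed by $S$, with entries at most $\eta$ in absolute value, that satisfies (8). For fixed $\gamma>0$ and large $n$, with probability at least $1-n^{-3m}$, every $R\in\mathcal R$ satisfies*
$$\sum_{i,j}A_{ij}R_{ij}^2\le(1+\gamma)\sum_{i,j}p_{ij}R_{ij}^2+C_\gamma mL^3\eta^2 .$$

*Proof.* Fix a small $\delta>0$, and consider the $O(L)$ levels $t=\eta(1-\delta)^s$ in $[1/(2n),\eta]$. For each level, and each $R'$ in a $\delta t$-net, apply Proposition 3 to the number of ordered adjacent pairs in $F=\{(i,j):|R'_{ij}|>(1-\delta)t\}$. By (8) and a union bound, with probability at least $1-n^{-3m}$ all these sets satisfy
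$$\sum_FA_{ij}\le(1+\delta)\sum_Fp_{ij}+C_\delta mL^2\eta^2/t^2 .$$
If $R'$ approximates $R$, then $\{|R_{ij}|>t\}\subseteq F\subseteq\{|R_{ij}|>(1-2\delta)t\}$. Rounding down to the nearest level, we get for every $t\in[1/n,\eta]$
$$\sum_{i,j}A_{ij}\mathbb 1\{|R_{ij}|>t\}\le(1+\delta)\sum_{i,j}p_{ij}\mathbb 1\{|R_{ij}|>(1-3\delta)t\}+C_\delta mL^2\eta^2/t^2 .$$
Integrate against $2t\,dt$. The range $t<1/n$ contributes at most $m^2/n^2\le m\eta^2$ to the left side. Finally choose $\delta$ with $(1+\delta)(1-3\delta)^{-2}\le1+\gamma$. □

**Proposition 3.** *(Bernstein's and Hoeffding's inequalities; see Boucheron, Lugosi, and Massart, 2013.) If $X$ is a sum of independent variables with values in $[0,z]$, then for $\gamma,x>0$,*
$$\mathbb P\{X>(1+\gamma)\mathbb EX+C_\gamma zx\}\le e^{-x}.$$
*If $X$ is a sum of independent centered variables lying in intervals of lengths $c_l$, then $\mathbb P\{|X|>t\}\le2\exp(-2t^2/\sum_lc_l^2)$.*

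**Proposition 4.** *(Talagrand, 1995.) Let $X$ have independent coordinates in $[0,1]$. Let $f$ be convex and $\tau$-Lipschitz for the Euclidean norm on the unit cube. Then for $t>0$,*
$$\mathbb P\{f(X)\ge\operatorname{Med}f(X)+t\}\le2\exp\big(-t^2/(4\tau^2)\big).$$

**Proposition 5.** *(Latała, van Handel, and Youssef, 2018, Section 4.) Let $X$ be a symmetric matrix of dimension at most $2n$, with independent centered entries on and above the diagonal. Suppose $|X_{ij}|\le z$ and $\max_i\sum_j\mathbb EX_{ij}^2\le\sigma^2$. For every $\gamma>0$ there is $C_\gamma$ such that, with probability at least $1-n^{-10}$,*
$$\|X\|\le(2+\gamma)\sigma+C_\gamma z\sqrt{\log n}.$$
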